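\documentclass[12pt,reqno]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,enumitem}
\usepackage[parfill]{parskip}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\tR}{\widetilde R}
\newcommand{\tD}{\widetilde D}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{The number of sign changes needed to make a dense signed random combinatorial matrix well conditioned}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
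Let $M_n$ be an $n\times n$ matrix with independent rows, each carrying $d=pn$ random signs on a uniformly random support, where $p\in(0,1]$ is fixed. For $p\le 1/2$, Shi, Song, Yu, and Yu recently showed that its condition number is typically of order $n$. We ask how many signs must be reversed, with full knowledge of the matrix, to bring the condition number down to a given value $K$. We prove that for $C_p\le K\le c_pn/\log^2n$, with high probability the answer lies between
\[
\frac{c_p\,n^2}{K^{3/2}\log^3K}\qquad\text{and}\qquad \frac{C_p\,n^2}{K^{3/2}}.
\]
In particular, an arbitrarily small fixed proportion of the signs suffices to make the condition number bounded. The case $p=1$ is the i.i.d.\ sign matrix.
\end{abstract}

\section{Introduction}\label{sec1}

For a real $n\times n$ matrix $A$ with singular values $s_1(A)\ge\dots\ge s_n(A)$, the condition number is $\kappa(A)=s_1(A)/s_n(A)$. A square random matrix is usually far from an isometry. With i.i.d.\ standardized subgaussian entries, $s_n$ has order $n^{-1/2}$ and $\kappa$ has order $n$, by the work of Edelman \cite{Ede} in the Gaussian case and of Rudelson and Vershynin \cite{RVlower,RVupper} in general.

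The same orders are now known for a model with dependent entries. The \emph{signed random combinatorial matrix} is the entrywise product $M_n=Q_n\circ\Xi$. Here the rows of $Q_n$ are the indicators of independent uniform $d$-subsets of $\{1,\dots,n\}$, and $\Xi$ is an independent matrix of i.i.d.\ symmetric signs. For $d=pn$ with fixed $p\le1/2$, K. Yu \cite{Yu} bounded $s_n(M_n)$ from below, and Shi, Song, K. Yu, and T. Yu \cite[Theorem 1.1]{SSYY} proved that
\begin{equation}\label{eq:source}
\Pb\Big(s_n(M_n)>\frac{\sqrt d}{\varepsilon^2n}\Big)\le C_p\Big(\varepsilon+\frac1{\sqrt d}\Big),\qquad\varepsilon>0.
\end{equation}
They concluded that $\kappa(M_n)$ has order $n$, whereas $\kappa(Q_n)$ has order $n^{3/2}$ \cite{Tran,LLY}. So random signs improve the conditioning of the support. This suggests asking what more can be gained if some of the signs are chosen deliberately, and how many such choices the bound \eqref{eq:source} can withstand.

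Three lines of work are close to this question. The first is resilience. Vu \cite{Vu} asked how many sign changes make a random sign matrix singular, and Ferber, Luh, and McKinley \cite{FLM} answered the analogous question for slightly rectangular matrices. There the changes damage the matrix. The second is regularization. Rebrova and Vershynin \cite{ReV} repair the operator norm of a heavy-tailed matrix by modifying a small submatrix, while in smoothed analysis one improves the condition number by a perturbation of small norm (see \cite{TV,CDDR,DMMM}). The third, and the closest, is the work of Dong and Rudelson \cite{DR}. They constructed $\pm1$ matrices with bounded condition number in every dimension. They also showed that, for large $K$, an i.i.d.\ sign matrix has $\kappa<K$ with probability at most $\exp(-cn^2/K^4)$. We know of no earlier study of the Hamming distance from a random matrix to the well conditioned ones.

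Let $F_K(M)$ be the least number of nonzero entries of $M$ whose signs must be reversed to obtain a matrix with condition number at most $K$, with $F_K(M)=\infty$ if this is impossible. Our main result determines $F_K(M_n)$ up to a power of $\log K$.

\begin{theorem}\label{thm:main}
Fix $p\in(0,1]$, and let $n\ge2$ and $d=pn$ be integers. There exist $C,c>0$, depending only on $p$, such that for $C\le K\le cn/\log^2n$,
\[
\Pb\left(\frac{c\,n^2}{K^{3/2}\log^3K}\le F_K(M_n)\le\frac{C\,n^2}{K^{3/2}}\right)\ge1-C\exp\Big(-\frac{cn}{K\log K}\Big).
\]
\end{theorem}

The second result concerns very few changes. It shows that the bound \eqref{eq:source} survives, up to a constant factor, any $c\sqrt n/\log n$ of them.

\begin{theorem}\label{thm:few}
With $p,n,d$ as above, there exist $C,c>0$ depending only on $p$ such that, with probability at least $1-C/n$, every real matrix $E$ with $\sum_{i,j}|E_{ij}|\le c\sqrt n/\log n$ satisfies
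\[
s_n(M_n+E)\le2s_n(M_n)+n^{-1/2}.
\]
\end{theorem}

\begin{remark}[The remaining values of $K$]
Sign changes preserve the row norms, so they leave $s_1\ge\sqrt d$. Suppose that $p\le1/2$ and $cn/\log^2n\le K=o(n)$. Theorem \ref{thm:few} and \eqref{eq:source} give $F_K(M_n)\ge c\sqrt n/\log n$ with probability tending to one. Theorem \ref{thm:main} and monotonicity in $K$ give $F_K(M_n)\le C\sqrt n\log^3n$. Thus, for $p\le1/2$, with probability tending to one,
\[
F_K(M_n)=n^2K^{-3/2}(\log K)^{O(1)}\qquad\text{whenever }C\le K=o(n).
\]
We do not determine the exact power of $\log K$ or the dependence on $p$.
\end{remark}

\begin{remark}[Bounded condition numbers]
For fixed $\varepsilon\in(0,1)$, with probability tending to one, some $\varepsilon n^2$ or fewer sign changes give $\kappa\le C\varepsilon^{-2/3}$. In particular, almost every support $Q_n$ has a signing with bounded condition number. For $p=1$, the approximately Hadamard matrices, whose existence was proved in \cite{DR}, are therefore close to almost every sign matrix.
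\end{remark}

\begin{remark}[The exponent $3/2$]
For $p=1$, a union bound over the changes, together with the estimate of \cite{DR}, bounds $F_K$ below by $cn^2/(K^4\log K)$ when $K=o(\sqrt n)$. Even the Gaussian rate $\exp(-cn^2/K^2)$ would give only $cn^2/(K^2\log K)$. The true exponent has a geometric explanation. Put $m=n/K$. Our construction moves each of about $m$ rows a distance of order $\sqrt m$ along a null vector of the remaining rows. That vector has coordinates of size $n^{-1/2}$, so each row costs about $\sqrt{mn}$ changes. The lower bound says that no strategy does substantially better.
\end{remark}

The main tool for the lower bound is Proposition \ref{prop:haar}. Sample $q$ approximate left null vectors and $q$ approximate right null vectors of $M_n$. Outside an event of small probability, their joint law is at most $\exp(Cq^2\log(n/q))$ times a product of two rotation invariant laws. This factor is small enough to transfer an estimate that is uniform over all sparse perturbations.

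\subsection{Organization}
Section \ref{sec2} collects the tools. Section \ref{sec3} contains the estimates on resolvents and approximate null vectors. Theorems \ref{thm:main} and \ref{thm:few} are proved in Sections \ref{sec4} and \ref{sec5}.

\section{Preliminaries}\label{sec2}

\subsection{Notation}
The operator, Hilbert--Schmidt, and nuclear norms are $\|\cdot\|$, $\|\cdot\|_{\HS}$, and $\|\cdot\|_*$. The sum of the $q$ largest singular values of $Z$ is $\|Z\|_{(q)}$. The rows of $Z$ indexed by $S$ form the matrix $Z_S$, and $Z_{SS}$ is a principal submatrix. The symbol $\preceq$ is the positive semidefinite order, and scalars stand for multiples of the identity where appropriate. A Gaussian matrix has i.i.d.\ $N(0,1)$ entries. Constants $C,c>0$ depend only on $p$ and may change from line to line; numbered constants are fixed. We may and do assume that $n$ is large.

\subsection{Concentration and H\"older inequalities}
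We use net arguments, Gaussian concentration, and the Hoeffding, Bernstein, and Chernoff bounds as in \cite{Ver}, together with the following results.
\begin{enumerate}[label=(F\arabic*)]
\item \cite{RVhw} If $\xi$ has i.i.d.\ symmetric sign or $N(0,1)$ coordinates, then
\[
\Pb(|\xi^TT\xi-\tr T|>u)\le2\exp\big(-c\min(u^2/\|T\|_{\HS}^2,\,u/\|T\|)\big).
\]
\item \cite{JP} If $(Q_j)$ is the indicator of a uniform $d$-subset and all $z_j$ have the same sign, then $\E\exp(\sum z_jQ_j)\le\prod\E\exp(z_jQ_j)$.
\item \cite{HKZ} If $\E e^{\langle X,z\rangle}\le e^{\|z\|_2^2}$ for all $z$, then $\|Z^TX\|_2\le2(\|Z\|_{\HS}+\sqrt u\,\|Z\|)$ with probability at least $1-e^{-u}$.
\item \cite{DS} If $G$ is an $N\times h$ Gaussian matrix with $h\le N$, then $\E s_h(G)\ge\sqrt N-\sqrt h$. All its singular values lie within $\sqrt h+u$ of $\sqrt N$ with probability at least $1-2e^{-u^2/2}$.
\item \cite[Theorem 5.17]{Mec} If $N\ge3$ and $f$ is $\ell$-Lipschitz on $SO(N)$ in the Hilbert--Schmidt metric, then $\Pb(f>\E f+u)\le\exp(-cNu^2/\ell^2)$ under Haar measure.
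\item \cite[Theorem 1(i)]{CDP} Let $z$ be a centered Gaussian vector with covariance $\Sigma\preceq\sigma^2$, and suppose $\beta_j:=\Sigma_{jj}/\sigma^2>0$. For measurable $f\ge0$,
\[
\E\prod_jf(z_j)\le\prod_j\big(\E f(z_j)^{1/\beta_j}\big)^{\beta_j}.
\]
This is a form of the Brascamp--Lieb inequality.
\end{enumerate}

\subsection{Quadratic forms}
\begin{lemma}\label{lem:quad}
Let $0\preceq T\preceq I_n$, $\tau\ge\tr T$, $\theta\in(0,1)$, and $1\le h\le c\theta^2\tau$. Let $Z$ be an $h\times n$ matrix with independent rows. Each of the following bounds holds with probability at least $1-4e^{-c\theta^2\tau}$.
\begin{enumerate}[label=(\roman*)]
\item If row $i$ has i.i.d.\ symmetric sign or $N(0,1)$ entries on a fixed set $S_i$ and zeros elsewhere, then $\|ZTZ^T-\operatorname{diag}(\sum_{j\in S_i}T_{jj})_{i\le h}\|\le\theta\tau$.
\item If the rows are distributed as those of $M_n$, then $\|ZTZ^T-p\tr T\|\le2\theta\tau$.
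\end{enumerate}
\end{lemma}
\begin{proof}
For a unit vector $w$, the quantity $w^TZTZ^Tw$ is a quadratic form in the random entries. Its matrix is a principal submatrix of $ww^T\otimes T$, so it has norm at most $1$ and squared Hilbert--Schmidt norm at most $\tau$. Apply (F1) with $u=\theta\tau/2$ on a $1/4$-net of size at most $9^h$ to get (i). By (F2), Bernstein's inequality applies to each sum $\sum_{j\in S_i}T_{jj}$ when $S_i$ is random. Together with (i), this gives (ii).
\end{proof}

\subsection{Operator norm}
\begin{lemma}\label{lem:norm}
Let $Y=Q\circ\Xi'$ be $m\times n$. Assume that the rows of $Q$ are indicators of independent uniform $d$-subsets, and that the entries of $\Xi'$ are independent signs with arbitrary means, independent of $Q$. There is an absolute constant $C_1$ such that, for every fixed matrix $Z$ with $n$ rows,
\[
\Pb\big(\|(Y-\E Y)Z\|>C_1(\|Z\|_{\HS}+\sqrt m\,\|Z\|)\big)\le e^{-m}.
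\]
In particular, $\|M_n\|\le2C_1\sqrt n$ with probability at least $1-e^{-n}$.
\end{lemma}
\begin{proof}
Consider a row $(Q_j\xi_j)$, with $\E\xi_j=\mu_j$. Its centered inner product with $z$ is
\[
\sum_jQ_j(\xi_j-\mu_j)z_j+\sum_j(Q_j-p)\mu_jz_j.
\]
Given $Q$, the first sum has exponential moment at most $e^{\|z\|_2^2/2}$ by Hoeffding's lemma. Split the second according to the sign of $\mu_jz_j$. Cauchy--Schwarz, (F2), and Hoeffding's lemma bound its exponential moment by $e^{\|z\|_2^2/4}$. By independence of the rows, (F3) applies to $X=(Y-\E Y)^Ty$ for every unit $y$. Take $u=3m$ and a $1/2$-net of size at most $5^m$.
\end{proof}

\subsection{Relative perturbations}
For a square matrix $A$ and $\eta>0$, put
\begin{equation}\label{eq:D}
D=\big((A^TA)^{1/2}+\eta\big)^{-1/2},\qquad\tD=\big((AA^T)^{1/2}+\eta\big)^{-1/2}.
\end{equation}
The next lemma is a version of the usual min-max argument for form bounded perturbations.
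\begin{lemma}\label{lem:pert}
If $0\le h<n$ and $s_{h+1}(\tD ED)\le1/2$, then $s_n(A+E)\le\frac32s_{n-h}(A)+\frac\eta2$.
\end{lemma}
\begin{proof}
Write $E=E_0+E_1$ with $\|\tD E_0D\|\le1/2$ and $\operatorname{rank}E_1\le h$. Let $H_A=\left(\begin{smallmatrix}0&A\\A^T&0\end{smallmatrix}\right)$, whose eigenvalues are $\pm s_i(A)$. The bound on $E_0$ gives $H_{E_0}\preceq(|H_A|+\eta)/2$. Hence $H_{A+E_0}\preceq f(H_A)$ for the increasing function $f(x)=x+(|x|+\eta)/2$. Therefore $s_n(A+E)\le s_{n-h}(A+E_0)\le f(s_{n-h}(A))$.
\end{proof}

\section{Resolvent and approximate null vector estimates}\label{sec3}

From now on $A=M_n/\sqrt d$, and for $a>0$,
\[
R_a=a(A^TA+a^2)^{-1},\qquad\tR_a=a(AA^T+a^2)^{-1}.
\]

\subsection{Principal submatrices of the resolvent}
We begin with a Schur complement argument of the kind used for local laws at the hard edge \cite{CMS}. Constant factors suffice here.

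\begin{proposition}\label{prop:res}
There is $c_1>0$ such that the following holds. Let $0<a\le1$, and let $1\le q\le n$ be an integer with $q\log(en/q)\le c_1na$. With probability at least $1-Ce^{-cna}$,
\[
n/2\le\tr R_a=\tr\tR_a\le2n,
\]
and every principal submatrix of $R_a$ or $\tR_a$ of order at most $q$ has norm at most $12$.
\end{proposition}
\begin{proof}
Put $g=\tr R_a/n$. There are at most $e^{c_1na}$ sets $S$ with $1\le|S|\le q$. For small $c_1$ we can therefore apply Lemma \ref{lem:quad} to all of them simultaneously, with $\theta=p/100$ and $\tau\ge na$.

Let $T$ be the matrix $aR_a$ computed after the rows in $S$ are replaced by zeros. Then $0\preceq T\preceq1$ and $nag\le\tr T\le nag+q$. Schur's formula gives
\[
\big((\tR_a)_{SS}\big)^{-1}=a+a^{-1}A_STA_S^T.
\]
Condition on the other rows and use Lemma \ref{lem:quad}(ii) with $\tau=\tr T+na$. If $c_1\le1/100$, the last term is within $(g+1)/20$ of $g$. Thus
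\[
g-\frac{g+1}{20}\preceq\big((\tR_a)_{SS}\big)^{-1}\preceq\frac{21}{20}(g+1).
\]
The diagonal entries of $\tR_a$ have average $g$. The upper bound for singletons yields $g(g+1)\ge20/21$, so $g\ge1/2$. The left side is then at least $17g/20$, which yields $g\le2$. Consequently $1/4\preceq(\tR_a)_{SS}\preceq3$.

For the columns, let $T$ be $a\tR_a$ computed after the columns in $S$ are replaced by zeros. Condition on $Q_n$ and on the signs in the other columns, and use Lemma \ref{lem:quad}(i) with $\tau=\tr T+na$. On the event already obtained, $\tau\le4na$, and $T_{ii}\ge a/4$ because $T\succeq a\tR_a$. Every column of $Q_n$ has at least $d/2$ ones, except with probability $ne^{-d/8}$. Schur's formula now gives $((R_a)_{SS})^{-1}\succeq\frac18-\frac1{25}\ge\frac1{12}$.
\end{proof}

\subsection{Comparison with a rotation invariant law}
For the rest of this section, $q$ is an integer and
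\begin{equation}\label{eq:par}
C\log n\le q\le cn,\qquad L=\log(n/q),\qquad\eta=C_2qL/n.
\end{equation}
Here $C_2$ is large, and $c$ is then taken so small that $q\le n/4$ and $16\eta\le1$. Proposition \ref{prop:res} applies with this $q$ at all scales in $[\eta,1]$. Fix $a,b\in[\eta,1]$ and define
\begin{equation}\label{eq:UV}
U=n^{-1/2}\,\tR_a^{1/2}G,\qquad V=n^{-1/2}R_b^{1/2}G',
\end{equation}
where $G,G'$ are $n\times q$ Gaussian matrices, independent of each other and of $A$.

\begin{definition}
An $n\times q$ matrix $X$ is \emph{flat} if $1/4\preceq X^TX\preceq3$, its rows have squared norm at most $24q/n$, and $\|X_S\|^2\le300qL/n$ whenever $|S|\le q$. Let $\nu$ be the probability measure on $n\times q$ matrices whose density is proportional to $\det(X^TX)^{-n/2}$ on $\{1/4\preceq X^TX\preceq3\}$ and is zero elsewhere.
\end{definition}

The measure $\nu$ is invariant under left multiplication by orthogonal matrices.

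\begin{proposition}\label{prop:haar}
There is an event $\Omega$ of probability at least $1-Ce^{-cq}$ on which $U$ and $V$ are flat, and such that for every Borel set $\mathcal B$,
\[
\Pb\big(\Omega\cap\{(U,V)\in\mathcal B\}\big)\le e^{C_3q^2L}\,(\nu\otimes\nu)(\mathcal B).
\]
\end{proposition}

The proof computes the density of $(U,V)$ by integrating out the matrix, as in the bosonic replica method. Related integrals, involving a single singular direction, appear in recent work on the Spielman--Teng conjecture \cite{HC,Gong}. We first need a Laplace transform estimate. Its combination of characteristic functions with the Brascamp--Lieb inequality goes back to work on sections of the cube and on small ball probabilities; see \cite{RVsb}.

\begin{lemma}\label{lem:laplace}
For fixed flat matrices $U,V$,
\[
\E\exp\Big(-\frac n{2a}\|A^TU\|_{\HS}^2-\frac n{2b}\|AV\|_{\HS}^2\Big)\le e^{Cq^2L}\Big[\det\Big(1+\frac{U^TU}a\Big)\det\Big(1+\frac{V^TV}b\Big)\Big]^{-n/2}.
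\]
\end{lemma}
\begin{proof}
Define a positive semidefinite operator on $\R^{n\times n}$ by $\Lambda X=a^{-1}UU^TX+b^{-1}XVV^T$. The left side equals
\[
\E\exp\big(-\langle M_n,\Lambda M_n\rangle/(2p)\big)=\E\,\phi(y),
\]
where $\phi$ is the characteristic function of $M_n$ and $y\sim N(0,\Lambda/p)$. Averaging over the signs, and then using Maclaurin's inequality for the average over supports, gives
\[
|\phi(y)|\le\prod_i\Big(\frac1n\sum_j|\cos y_{ij}|\Big)^d\le\exp\Big(-p\sum_{i,j}(1-|\cos y_{ij}|)\Big).
\]
Put $f(x)=\exp(p(x^2/2-1+|\cos x|))$. Absorbing $e^{-p\|y\|_{\HS}^2/2}$ into the Gaussian measure, we obtain
\begin{equation}\label{eq:tilt}
\E\,\phi(y)\le\det(1+\Lambda)^{-1/2}\;\E\prod_{i,j}f(z_{ij}),
\end{equation}
where $z$ is centered Gaussian with covariance $\Sigma=p^{-1}\Lambda(1+\Lambda)^{-1}$.

Let $\Pi$, $P_U$, $P_V$ be the orthogonal projections onto the ranges of $\Lambda$, $U$, $V$. Since $\|\Lambda\|\le6/\eta$, we have $\Sigma\preceq\sigma^2\Pi$ with $\sigma^{-2}=p(1+\eta/6)$. Also $\Pi X=P_UX+XP_V-P_UXP_V$. By flatness, the numbers $\beta_{ij}=\sigma^{-2}\E z_{ij}^2$ satisfy
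\[
\beta_{ij}\le(P_U)_{ii}+(P_V)_{jj}\le192q/n,\qquad\sum_{i,j}\beta_{ij}\le2nq.
\]
Coordinates with $\beta_{ij}=0$ contribute $f(0)=1$. If $\beta=\beta_{ij}>0$, then
\[
\E f(z_{ij})^{1/\beta}=\sqrt{\frac{p(1+\eta/6)}{2\pi\beta}}\int_\R\exp\Big(-\frac p\beta\Big(1-|\cos x|+\frac{\eta x^2}{12}\Big)\Big)dx.
\]
Laplace's method gives $\int_{-\pi/2}^{\pi/2}e^{-p(1-\cos x)/\beta}dx\le(1+C\beta)\sqrt{2\pi\beta/p}$. On the interval of length $\pi$ centered at $l\pi$ we have $|x|\ge|l|$. Moreover, $p\eta/(12\beta)\ge L$ when $C_2$ is large. Hence
\[
\E f(z_{ij})^{1/\beta}\le(1+\eta)(1+C\beta)\sum_{l\in\mathbb Z}e^{-Ll^2}\le1+C\eta.
\]
By (F6), the last expectation in \eqref{eq:tilt} is at most $e^{C\eta nq}\le e^{Cq^2L}$.

Finally, the spectrum of $\Lambda$ contains $n-q$ copies of the spectrum of $U^TU/a$ and $n-q$ further copies of that of $V^TV/b$. Therefore
\[
\det(1+\Lambda)\ge\big[\det(1+U^TU/a)\det(1+V^TV/b)\big]^{n-q}.
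\]
The expression in brackets is at most $(1+3/\eta)^{2q}\le e^{CqL}$, so replacing $n-q$ by $n$ costs a factor of at most $e^{Cq^2L}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:haar}]
Suppose that $A$ satisfies Proposition \ref{prop:res} at scale $b$. Lemma \ref{lem:quad}(i), with $T=bR_b$, $\tau=2nb$, and $\theta=1/8$, gives $1/4\preceq V^TV\preceq3$. The squared norm of row $j$ of $V$ is distributed as $(R_b)_{jj}\chi_q^2/n$. The matrix $V_S$ is distributed as $n^{-1/2}((R_b)_{SS})^{1/2}$ times an $|S|\times q$ Gaussian matrix. By (F4), this Gaussian matrix has norm at most $5\sqrt{qL}$, except with probability $2e^{-9qL/2}$. Union bounds over the $n$ rows and the at most $e^{2qL}$ sets show that $V$ is flat with probability at least $1-Ce^{-cq}$. The same holds for $U$.

Put $\Delta_b=\E\det(A^TA+b^2)$. Let $\Omega$ be the event that $U,V$ are flat and that $\det(A^TA+x^2)\le e^q\Delta_x$ for $x=a,b$. Markov's inequality gives $\Pb(\Omega)\ge1-Ce^{-cq}$.

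Conditionally on $A$, the matrices $U,V$ are independent, and $V$ has density
\[
\Big(\frac n{2\pi b}\Big)^{nq/2}\det(A^TA+b^2)^{q/2}\exp\Big(-\frac n{2b}\|AV\|_{\HS}^2-\frac{nb}2\|V\|_{\HS}^2\Big).
\]
The density of $U$ is analogous. Bound the determinants using $\Omega$, and then average over $A$ using Lemma \ref{lem:laplace}. The law of $(U,V)$ restricted to $\Omega$ has density at most $e^{Cq^2L}w_a(U)w_b(V)$ on flat pairs, where
\[
w_b(V)=\Big(\frac n{2\pi}\Big)^{nq/2}\Delta_b^{q/2}\det(b+V^TV)^{-n/2}\,e^{-nb\|V\|_{\HS}^2/2}.
\]

The rows of $A$ are independent with second moment matrix $I_n/n$, so each $j\times j$ minor has second moment $j!/n^j$. This gives the classical Laguerre formula for $\Delta_b$. Using $1/(n-j)!\le e^{nx}(nx)^{j-n}$ and $n!\le e\sqrt n(n/e)^n$, we get, for every $x>0$,
\[
\Delta_b=\sum_{j=0}^n\binom nj\frac{n!}{(n-j)!\,n^j}\,b^{2(n-j)}\le e\sqrt n\,\Big[e^{x-1}\Big(1+\frac{b^2}x\Big)\Big]^n.
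\]
Apply this once for each eigenvalue $\alpha$ of $V^TV$, with $x=b\alpha$. All dependence on $b$ cancels:
\[
w_b(V)\le(e\sqrt n)^{q/2}\Big(\frac n{2\pi e}\Big)^{nq/2}\det(V^TV)^{-n/2}.
\]
It remains to show that the right side has integral at most $e^{Cq^2L}$ over $\{1/4\preceq V^TV\preceq3\}$. By the Wishart change of variables $X=V^TV$ \cite[Section 2.1]{Mui}, this integral equals
\[
\frac{(e\sqrt n)^{q/2}\,(n/2e)^{nq/2}}{\pi^{q(q-1)/4}\prod_{l=0}^{q-1}\Gamma(\frac{n-l}2)}\int_{1/4\preceq X\preceq3}(\det X)^{-(q+1)/2}\,dX.
\]
Stirling's bound and $\Gamma(x+\frac12)\le\sqrt x\,\Gamma(x)$ give $\Gamma(\frac{n-l}2)\ge n^{-(l+1)/2}(n/2e)^{n/2}$. The domain lies in a ball of radius $3\sqrt q$ in dimension $q(q+1)/2$, which has volume at most $(C/q)^{q(q+1)/4}$. The whole expression is thus at most $(e\sqrt n)^{q/2}(Cn/q)^{q(q+1)/4}$. This is at most $e^{Cq^2L}$, because $q\ge\log n$.
\end{proof}

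\subsection{Uniform estimates over sparse matrices}
Let $q^2L\le k\le n^2$ and $r=k/(qL)$, so that $r\ge q$. Let $\mathcal F$ be the set of $n\times n$ matrices with entries in $[-1,1]$, at most $k$ nonzero entries, and at most $r$ nonzero entries in each column.

\begin{lemma}\label{lem:sparse}
If $U$ is a fixed flat matrix and $V$ has law $\nu$, then for every $u\ge1$,
\[
\Pb\Big(\sup_{E\in\mathcal F}\|U^TEV\|_*>\frac{Ck\sqrt{uqL}}n\Big)\le e^{-uq^2L}.
\]
\end{lemma}
\begin{proof}
Put $\Phi(X)=\sup_{E\in\mathcal F}\|U^TEX\|_*$. The matrix $V_0=V(V^TV)^{-1/2}$ is distributed as the first $q$ columns of a Haar element of $SO(n)$, and $\Phi(V)\le\sqrt3\,\Phi(V_0)$.

The support of a column $x$ of $E\in\mathcal F$ splits into at most $2r/q$ sets of size at most $q$. By flatness, $\|U^Tx\|_2^2\le600(rL/n)\|x\|_2^2$. Summing over the columns gives
\[
\|U^TE\|_{\HS}\le\ell:=25k/\sqrt{qn}.
\]
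In particular, $\Phi$ is an $\ell$-Lipschitz seminorm.

Let $\mathcal N$ be a $1/2$-net of the operator norm unit ball of $\R^{q\times q}$, with $|\mathcal N|\le5^{q^2}$. For an $n\times q$ Gaussian matrix $G$, duality gives
\[
\Phi(G)\le2\max_{W\in\mathcal N}\Phi_W(G),\qquad\Phi_W(G):=\sup_{E\in\mathcal F}\langle E,UWG^T\rangle.
\]
The entries of $UWG^T$ are centered Gaussian variables of variance at most $24q/n$. For every $t>0$,
\[
\Phi_W(G)\le kt+\sum_{i,j}\big(|(UWG^T)_{ij}|-t\big)_+.
\]
Since $n^2/k\le e^{2L}$, the choice $t=C\sqrt{qL/n}$ gives $\E\Phi_W(G)\le Ck\sqrt{qL/n}$. Each $\Phi_W$ is $\ell$-Lipschitz, so Gaussian concentration yields
\[
\E\Phi(G)\le Ck\sqrt{qL/n}+Cq\ell\le Ck\sqrt{qL/n}.
\]
The two polar factors of $G$ are independent. The first has the law of $V_0$, and the mean of the second is a scalar that is at least $\sqrt n/2$ by (F4). Jensen's inequality, as in the comparison of Marcus and Pisier \cite{MP}, gives $\E\Phi(V_0)\le Ck\sqrt{qL}/n$. Finish by applying (F5) with deviation $C\ell\sqrt{uq^2L/n}$.
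\end{proof}

\begin{proposition}\label{prop:kyfan}
With probability at least $1-Ce^{-cq}$,
\[
\sup_{E\in\mathcal F}\big\|\tR_a^{1/2}ER_b^{1/2}\big\|_{(q)}\le Ck\sqrt{L/q}.
\]
\end{proposition}
\begin{proof}
Combine Proposition \ref{prop:haar} with Lemma \ref{lem:sparse} for $u=C_3+1$. By \eqref{eq:UV},
\begin{equation}\label{eq:sampled}
\Pb\Big(\sup_{E\in\mathcal F}\|G^T\tR_a^{1/2}ER_b^{1/2}G'\|_*>Ck\sqrt{qL}\Big)\le Ce^{-cq}.
\end{equation}
We claim that every fixed $n\times n$ matrix $Z$ satisfies
\begin{equation}\label{eq:unsample}
\Pb\big(\|G^TZG'\|_*\ge q\|Z\|_{(q)}/64\big)\ge1/4.
\end{equation}
By rotation invariance, take $Z$ diagonal with decreasing nonnegative entries. Separate its first $h=\lceil q/4\rceil$ entries, and write $G^TZG'=G_1^TZ_1G_1'+G_2^TZ_2G_2'$. By (F4), with probability at least $1/2$ both $h\times q$ matrices $G_1,G_1'$ have $s_h\ge\sqrt q/4$. The first term then has nuclear norm at least $q\|Z\|_{(h)}/16\ge q\|Z\|_{(q)}/64$. The second term is independent of the first and has a symmetric law. By the triangle inequality, adding it does not decrease the norm with conditional probability at least $1/2$. This proves \eqref{eq:unsample}.

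Whenever $A$ violates the asserted bound, choose a violating $E$ and apply \eqref{eq:unsample} conditionally on $A$. If the constant in the statement is large enough, the probability of a violation is at most four times the probability in \eqref{eq:sampled}.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec4}

\subsection{The lower bound}
We prove a stronger statement, in which the zero entries may also be changed.

\begin{proposition}\label{prop:lower}
Let $q$ be an integer with $C\log n\le q\le cn$, and let $L=\log(n/q)$. With probability at least $1-Ce^{-cq}$, every matrix $E$ with entries in $[-2,2]$ and at most $c\sqrt n\,(q/L)^{3/2}$ nonzero entries satisfies
\[
s_n(M_n+E)\le CqL/\sqrt n.
\]
\end{proposition}
\begin{proof}
Take $\eta$ as in \eqref{eq:par} and $k=\varepsilon\sqrt n\,(q/L)^{3/2}$, where the small constant $\varepsilon$ will be chosen below. The constants $C$ in this proof do not depend on $\varepsilon$. The requirement $k\ge q^2L$ holds once $q/n$ is small enough in terms of $\varepsilon$.

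The set $\mathcal A=\{\eta,2\eta,4\eta,\dots\}\cap(0,1]$ has at most $3L$ elements. With probability at least $1-Ce^{-cq}$, we have $\|A\|\le C$, and Propositions \ref{prop:res} and \ref{prop:kyfan} hold for all $a,b\in\mathcal A$. We work on this event.

First we count the small singular values of $A$. The trace bounds at $\eta$ and $16\eta$ give
\[
\sum_i\frac{\eta^2}{s_i^2+\eta^2}\ge\frac{n\eta}2,\qquad
\sum_{s_i>16\eta}\frac{\eta^2}{s_i^2+\eta^2}\le\sum_i\frac{2\eta^2}{s_i^2+(16\eta)^2}\le\frac{n\eta}4.
\]
So at least $n\eta/4$ singular values are at most $16\eta$. With $h=\lfloor qL\rfloor$ and $C_2\ge12$, this implies
\begin{equation}\label{eq:count}
s_{n-2h}(A)\le16\eta.
\end{equation}

Next we decompose the matrices \eqref{eq:D}. Assign each singular value $s$ to the largest $a\in\mathcal A$ with $a\le\max(s,\eta)$. Since $s\le C$, we have $(s+\eta)^{-1}\le Ca/(s^2+a^2)$ for this $a$. By the spectral theorem,
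\[
\tD=\sum_{a\in\mathcal A}\widetilde\Psi_a\tR_a^{1/2},\qquad D=\sum_{b\in\mathcal A}R_b^{1/2}\Psi_b.
\]
Each of the families $(\widetilde\Psi_a)$ and $(\Psi_b)$ consists of symmetric matrices of norm at most $C$ with mutually orthogonal ranges.

Let $E\in\mathcal F$. Separate the $q$ largest singular values to write $\tR_a^{1/2}ER_b^{1/2}=X_{ab}+X'_{ab}$. By Proposition \ref{prop:kyfan},
\[
\|X_{ab}\|_*\le C\varepsilon q\sqrt n/L,\qquad\|X'_{ab}\|\le C\varepsilon\sqrt n/L.
\]
Orthogonality of the ranges gives $\sum_b\|\Psi_bx\|_2\le C\sqrt L\,\|x\|_2$, and likewise for $\widetilde\Psi_a$. Therefore
\[
\Big\|\sum_{a,b}\widetilde\Psi_aX_{ab}\Psi_b\Big\|_*\le C\varepsilon qL\sqrt n,\qquad
\Big\|\sum_{a,b}\widetilde\Psi_aX'_{ab}\Psi_b\Big\|\le C\varepsilon\sqrt n.
\]
These two sums add up to $\tD ED$. Hence $s_{h+1}(\tD ED)\le C\varepsilon\sqrt n\le\sqrt d/4$ for small $\varepsilon$.

Finally, let $E$ have entries in $[-2,2]$ and at most $k$ nonzero entries. At most $h$ of its columns have more than $r=k/(qL)$ nonzero entries. So $E$ is a matrix of rank at most $h$ plus an element of $2\mathcal F$, and $s_{2h+1}(\tD ED)\le\sqrt d/2$. Lemma \ref{lem:pert} and \eqref{eq:count} give $s_n(A+E/\sqrt d)\le25\eta$. Multiply by $\sqrt d$.
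\end{proof}

\subsection{The upper bound}

\begin{proposition}\label{prop:upper}
Let $m$ be an integer with $C\log n\le m\le cn$. With probability at least $1-Ce^{-cm}$, one can reverse at most $Cm^{3/2}\sqrt n$ signs, all in the last $m$ rows of $M_n$, so that the resulting matrix $M'$ satisfies
\[
s_n(M')\ge cm/\sqrt n,\qquad s_1(M')\le C\sqrt n.
\]
\end{proposition}
\begin{proof}
Let $B$ consist of the first $n-m$ rows of $M_n$, and $Y$ of the last $m$. By Lemma \ref{lem:norm} we may assume $\|B\|\le C\sqrt n$. Each event excluded in this proof has probability at most $Ce^{-cm}$.

\emph{Step 1: the unchanged rows.} We use distances for blocks of rows, following \cite{RVrect}. Partition the rows of $B$ into at most $Cn/m$ blocks $J$ of size at most $cm$. For each $J$, let $T$ be the orthogonal projection onto an $m$-dimensional subspace orthogonal to the other rows of $B$, chosen as a function of those rows. Lemma \ref{lem:quad}(ii), with $\tau=m$ and $\theta=p/4$, gives simultaneously for all $J$ and $w$
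\[
\|B^Tw\|_2^2\ge\|TB_J^Tw_J\|_2^2\ge\frac{pm}2\|w_J\|_2^2.
\]
Averaging over $J$ gives $BB^T\succeq cm^2/n$. Also $((BB^T)^{-1})_{ii}=\max_ww_i^2/\|B^Tw\|_2^2\le2/(pm)$. Thus $B^+=B^T(BB^T)^{-1}$ satisfies
\begin{equation}\label{eq:Bplus}
\|B^+\|\le C\sqrt n/m,\qquad\|B^+\|_{\HS}\le C\sqrt{n/m}.
\end{equation}

\emph{Step 2: a basis of the kernel with essentially small entries.} Put
\[
\lambda=4C_1+2,\qquad t=\frac p{\lambda\sqrt m},\qquad\psi(x)=\sgn(x)(|x|-t)_+,
\]
and let $\psi$ act entrywise. We show that $\ker B$ has an orthonormal basis, written as an $n\times m$ matrix $V$, with
\begin{equation}\label{eq:basis}
\|\psi(V)\|\le1/2.
\end{equation}
Start with any orthonormal basis $V$ determined by $B$. Let $a$ be a small absolute constant, and assume that $m/n$ is small in terms of $a$ and $p$. Lemma \ref{lem:norm} gives $\|AV\|=\|YV\|/\sqrt d\le2C_1\sqrt{m/d}\le a$. Hence $V^TR_a^{-1}V\preceq2a$, which is equivalent to $VV^T\preceq2aR_a$. Proposition \ref{prop:res}, with $q=\lceil2t^{-2}\rceil$, yields
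\[
\|V_S\|\le\delta:=\sqrt{24a}\qquad\text{whenever }|S|\le2t^{-2}.
\]
This property depends on $B$ alone. Fix a matrix $B$ that satisfies it, \eqref{eq:Bplus}, and $\|B\|\le C\sqrt n$. The conditional law of $Y$ is then its original law.

For a unit vector $x$, the vector $\psi(Vx)$ has at most $t^{-2}$ nonzero coordinates. Thus, for unit vectors $x,x'$,
\[
\|\psi(Vx)\|_2\le\delta,\qquad\|\psi(Vx)-\psi(Vx')\|_2\le\delta\|x-x'\|_2.
\]
Let $O$ be Haar distributed in $SO(m)$ and let $y$ be a unit vector. By Cauchy--Schwarz, $O\mapsto\|\psi(VO)y\|_2$ is $\delta$-Lipschitz. The inner product of two distinct columns of $\psi(VO)$ has mean zero: negate one of the two corresponding columns of $O$ together with a third column. So $\E\|\psi(VO)y\|_2^2\le\delta^2$. By (F5) and a $1/2$-net of size at most $5^m$, some $O$ satisfies $\|\psi(VO)\|\le C'\delta$, with $C'$ absolute. Choose $a$ so that $C'\delta\le1/2$, and replace $V$ by $VO$. This proves \eqref{eq:basis}.

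\emph{Step 3: the sign changes.} Let $W=V-\psi(V)$. Then $|W_{ji}|\le\min(t,|V_{ji}|)$, and \eqref{eq:basis} gives $\|W\|\le3/2$ and $s_m(W^TV)\ge1/2$. Mark each position $(i,j)$ of $Y$ independently with probability $|W_{ji}|/t$. At each marked position with $Y_{ij}\ne0$, set the entry equal to $\sgn W_{ji}$. Call the result $Y'$.

The expected number of marks is at most $m\sqrt n/t=(\lambda/p)m^{3/2}\sqrt n$. By Chernoff's inequality, we may assume that their number is at most twice this bound. The matrix $Y'$ is of the form considered in Lemma \ref{lem:norm}, and
\[
\E Y'=(p/t)W^T=\lambda\sqrt m\,W^T.
\]
Apply that lemma with $Z=V$, $Z=B^+$, and $Z=I_n$. In view of \eqref{eq:Bplus},
\[
s_m(Y'V)\ge(\lambda/2-2C_1)\sqrt m=\sqrt m,\qquad\|Y'B^+\|\le C\sqrt{n/m},\qquad\|Y'\|\le C\sqrt n.
\]
Let $M'$ have row blocks $B$ and $Y'$, so that $s_1(M')\le C\sqrt n$. Any $x\in\R^n$ can be written as $x=B^+Bx+Vz$, and
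\[
\sqrt m\,\|z\|_2\le\|Y'Vz\|_2\le\|Y'x\|_2+C\sqrt{n/m}\,\|Bx\|_2.
\]
Hence $\|x\|_2\le\|B^+\|\|Bx\|_2+\|z\|_2\le C(\sqrt n/m)\|M'x\|_2$.

The procedure succeeds with probability at least $1-Ce^{-cm}$ over $M_n$ and the marks. So suitable sign changes exist with at least this probability over $M_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply Proposition \ref{prop:upper} with $m=\lceil C'n/K\rceil$ and Proposition \ref{prop:lower} with $q=\lfloor c'n/(K\log K)\rfloor$, where $C'$ is large and $c'$ is small. Once these two constants are fixed, both choices are admissible for $C\le K\le cn/\log^2n$, and $L=\log(n/q)\le3\log K$.

The first proposition uses at most $Cn^2K^{-3/2}$ sign changes and gives $\kappa(M')\le Cn/m\le K$. By the second, any matrix $M'$ obtained by at most $cn^2K^{-3/2}\log^{-3}K$ sign changes satisfies
\[
\kappa(M')\ge\frac{\sqrt d}{s_n(M')}\ge\frac{cn}{qL}>K.
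\]
The total failure probability is at most $Ce^{-cq}$.
\end{proof}

\section{Proof of Theorem \ref{thm:few}}\label{sec5}

Let $a_0=C_4(\log n)/n$ with $C_4$ large, and let $\mathcal A=\{a_0,2a_0,4a_0,\dots\}\cap(0,1]$. Use Lemma \ref{lem:norm} and Proposition \ref{prop:res} with $q=1$. With probability at least $1-C/n$, we have $\|A\|\le C$, and all diagonal entries of $R_a$ and $\tR_a$ are at most $12$ for every $a\in\mathcal A$. For $0\le s\le\|A\|$,
\[
\frac1{s+1/n}\le C\Big(\frac{a_0\log n}{s^2+a_0^2}+\sum_{a\in\mathcal A}\frac a{s^2+a^2}\Big).
\]
Indeed, the first term suffices when $s\le a_0$. Otherwise use the largest $a\in\mathcal A$ with $a\le s$.

Take $\eta=1/n$ in \eqref{eq:D}. The diagonal entries of $D^2$ and $\tD^2$ are then at most $C\log n$. Writing $e_i$ for the coordinate vectors, we obtain
\[
\|\tD ED\|\le\sum_{i,j}|E_{ij}|\,\|\tD e_i\|_2\|De_j\|_2\le C\log n\sum_{i,j}|E_{ij}|\le\sqrt d/2,
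\]
provided the constant $c$ in the statement is small. Lemma \ref{lem:pert} with $h=0$ gives $s_n(M_n+E)\le\frac32s_n(M_n)+\sqrt d/(2n)$, which implies the theorem. \qed

\end{document}
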